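# Learning Nearest-Neighbor Maps in Euclidean Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a hidden set of $n$ points in a convex body $K\subset\mathbb R^d$ from adaptive Euclidean nearest-neighbor queries made inside $K$. Black and So (2026) proved exponential lower bounds for the ball and the cone, and asked whether such bounds hold in all domains with non-empty interior.

We prove a lower bound for every convex body: for some $n\le 2^{O(d)}$, any learner needs $n\exp(\Omega(d/\mu))/\mathrm{poly}(d)$ queries. Here $\mu\ge1$ is a covering parameter of $K$, which is bounded for the cube and for a suitable linear image of any convex body. Examples show that the exponent $d/\mu$ is optimal up to a constant for $\mu=O(\sqrt d)$.

We also determine the query complexity of the ball and the cone for all $n$, up to a factor $\mathrm{poly}(d)\log n$. In the ball it is $n(1-n^{-2/d}/4)^{-d/2}$. In the cone, the cost per point follows the same formula until it falls to $(2\sqrt2-2)^{-d/2}$, where it stays.

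Finally, we construct a convex body that requires $\Omega(n\kappa/d^2)$ queries for all $n$, where $\kappa$ is the kissing number. This nearly matches the general upper bound $2n\kappa$.

## 1 Introduction

We consider the problem of *learning a nearest-neighbor map in a convex body*. Let $K\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $H\subset K$ be a hidden set of $n$ points. A learner adaptively chooses queries $q\in K$. Each is answered by a point of $H$ closest to $q$ in Euclidean distance, with ties broken arbitrarily. We write $Q(K,n)$ for the least number of queries with which a randomized learner recovers every such $H$ with probability at least $1/10$.

Har-Peled, Kumar, Mount and Raichel [HKMR16] observed that $O(n)$ queries suffice in fixed dimension. The high-dimensional problem was studied on the sphere and the Boolean hypercube in [PW24], and again on the hypercube in [BRS26]. The closest work to ours is that of Black and So [BS26]. They showed that $2n\kappa$ queries suffice in every compact domain, where $\kappa=\exp(\Theta(d))$ is the kissing number, and that this is optimal up to a constant in certain finite domains. For the unit ball $B^d$ and the cone $C_d=\{(t,v)\in[0,1]\times\mathbb R^{d-1}:\|v\|\le t\}$, they proved
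$$Q(B^d,n)=\Omega\big(n+2^{0.2075d}\big)\qquad\text{and}\qquad Q(C_d,n)=\Omega\big(n\,2^{0.0156d}\big).$$
They asked whether these lower bounds extend to all compact domains with non-empty interior. We study how far the bounds extend among convex bodies, and how far they can be raised.

### 1.1 Main Results

Throughout, $d\ge3$ and $n\ge2$, and all implied constants are absolute. We write $B(x,r)$ for a closed ball and $N(S,r)$ for the least number of balls of radius $r$ that cover $S$.

**A lower bound in every convex body.** Our first bound depends on the domain through one parameter.

**Definition 1.1 (Eccentricity).** Let $r_K$ be the radius of a ball with the same volume as $K$. The *eccentricity* of $K$ is
$$\mu(K):=1+\tfrac1d\ln N(K,r_K).$$

If the circumradius of $K$ is $L$ times its inradius, then $\mu(K)=O(\log 2L)$. Often it is much smaller. Bounded eccentricity is what convex geometers call M-position. It holds for the cube and all $\ell_p$-balls [Sch84], and by Milman's theorem it holds for some linear image of every convex body (see [MP00]).

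**Theorem 1.2 (Lower bound in every convex body).** *There is a constant $c>0$ such that for every convex body $K\subset\mathbb R^d$, there is some $2\le n\le2^{O(d)}$ with*
$$Q(K,n)\ \ge\ c\,d^{-4}\cdot n\cdot\exp\big(cd/\mu(K)\big).$$

Thus, for a suitable $n$, every body of bounded eccentricity costs exponentially many queries *per hidden point*. The conclusion cannot hold for all $n$. In the $\ell_1$-ball, two hidden points are found by querying the $2d$ vertices, since each side of their bisector contains a vertex.

The dependence on eccentricity is also necessary.

**Theorem 1.3 (Matching examples).** *Let $d=km$ with $1\le m\le k$. The body $K=\prod_{j=1}^m2^{-j}B^k$ has $\mu(K)=\Theta(m)$, and for every $n$,*
$$Q(K,n)\le\exp\big(O(d/m)\big)\cdot n\log n.$$

So the exponent in Theorem 1.2 has the right order for eccentricities up to $\sqrt d$. Taking $m=k$ gives a convex body in which $\exp(O(\sqrt d))\,n\log n$ queries always suffice. Hence the question of [BS26] has a negative answer as posed, while Theorem 1.2 gives a version that holds in all convex bodies.

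**The ball and the cone.** For the two domains of [BS26], we find the exact exponential rate. Let $\tau:=\sqrt2-1$ and define
$$\Phi(B^d,n):=n\Big(1-\tfrac14n^{-2/d}\Big)^{-d/2},\qquad \Phi(C_d,n):=\max\Big\{\Phi(B^d,n),\ n(1-\tau^2)^{-d/2}\Big\}.$$

**Theorem 1.4 (Query complexity of the ball and the cone).** *For $K\in\{B^d,C_d\}$ and every $n$,*
$$\Omega(d^{-3})\cdot\Phi(K,n)\ \le\ Q(K,n)\ \le\ O(d^{5}\log n)\cdot\Phi(K,n).$$

For $n=2^{\alpha d}$ with any fixed $\alpha>0$, the complexity of the ball is exponentially larger than the additive lower bound of [BS26]. It is also exponentially smaller than $2n\kappa$, because $\kappa\ge(4/3)^{d/2-o(d)}$. In the cone, the best constant that can replace $0.0156$ for all $n$ is $-\frac12\log_2(1-\tau^2)=0.1357\ldots$, up to polynomial factors. Table 1 gives some values.

| $n$ | $2^{o(d)}$ | $2^{d/4}$ | $2^{d}$ | $d^{d/2}$ |
|---|---|---|---|---|
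| Ball | 0.2075 | 0.1403 | 0.0466 | 0 |
| Cone | 0.2075 | 0.1403 | 0.1358 | 0.1358 |

*Table 1: The limit of $\frac1d\log_2(Q(K,n)/n)$ as $d\to\infty$, rounded.*

**The hardest convex bodies.** The kissing number does not appear in Theorem 1.4. Our last result shows that convexity alone does not remove it.

**Theorem 1.5 (A nearly worst-case convex body).** *For every $d$, there is a convex body $K\subset\mathbb R^d$ with $Q(K,n)=\Omega(n\kappa/d^2)$ for all $n$.*

**Techniques.** Each lower bound hides one random point among $n-1$ known *guards*. This extends the two-point argument of [BS26], from which we also take the idea of stacking scales in a cone. Blocking points appear earlier in [PW24]. The main new step is to place guards in an arbitrary body, using a potential function on its local covering numbers.

The upper bounds add artificial sites to the Voronoi diagram and shoot random rays from all sites. Random rays have been used to explore Voronoi diagrams of known point sets [M+18]. We analyze them with Karger's cut-sampling argument [Kar99] and an isoperimetric inequality [LS90]. Our algorithms are given $n$ and succeed with probability at least $9/10$.

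### 1.2 Open Questions

- *Very eccentric bodies.* Does every convex body cost $\exp(\Omega(\sqrt d))$ queries per point for some $n$? Theorems 1.2 and 1.3 leave this open when $\mu\gg\sqrt d$.
- *Other domains and norms.* What replaces $\Phi$ in the cube, or in an $\ell_p$-ball under its own norm?
- *Lower-order factors.* What is the correct polynomial factor in Theorem 1.4?

## 2 Lower Bound in Every Convex Body

In this section we prove Theorem 1.2. Section 2.1 reduces query lower bounds to the construction of guards, and Section 2.2 constructs them.

We use two facts about coverings throughout. First, the centers of a cover of a subset of $K$ may be taken in $K$, since projecting a center onto $K$ does not increase its distance to any point of $K$. Second, Rogers [Rog63] showed that for an absolute constant $C_0\ge1$,
$$N(B^d,s)\le C_0\,d^{5/2}s^{-d}\qquad\text{for all }0<s\le1.\tag{1}$$

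### 2.1 Guards

For a finite set $X\subset K$ and a point $q\in K$, call $B(q,\operatorname{dist}(q,X))$ the *empty ball* at $q$.

**Lemma 2.1 (Guard lemma).** *We always have $Q(K,n)\ge n$. Moreover, let $X\subset K$ satisfy $1\le|X|\le n-1$. If some probability measure $\nu$ on $K$ gives every empty ball mass at most $p$, then $Q(K,n)\ge1/(20p)$.*

*Proof.* For the first claim, draw $n$ independent uniform points from $K$ and break ties lexicographically. If the $i$th point is never returned, the run coincides with the run on the other $n-1$ points. The output of that run contains the $i$th point with probability zero. So, almost surely, a successful run sees all $n$ points.

For the second claim, adding guards only shrinks the empty balls, so assume $|X|=n-1$. Every single point has mass at most $p$, since it lies in its own empty ball. Let $H=X\cup\{z\}$ with $z\sim\nu$.

Fix the coins of an $M$-query learner and run it against a fixed nearest-neighbor map of $X$. If $z$ avoids the $M$ empty balls at the queries of this run, then the same answers are valid for $H$. The resulting output is correct for at most one $z\notin X$. Hence
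$$\tfrac1{10}\le\Pr[z\in X\text{ or the learner succeeds}]\le(n-1)p+Mp+p\le2Mp.\qquad\square$$

### 2.2 Constructing the Guards

We may assume that $d$ is large, since otherwise Theorem 1.2 follows from $Q(K,n)\ge n$. Write $\mu=\mu(K)$, and define the local entropy
$$f(\rho,r):=\max_{o\in K}\ \ln N\big(K\cap B(o,\rho),\,r\big).$$

We will hide a point in $K\cap B(o,\rho)$. We want every empty ball to meet this set inside a ball of radius about $r$, so that the learner must essentially cover it at scale $r$. Distant queries need not be guarded as closely as central ones. A query at distance $t\ge t_0$ from $o$ will only need a guard within distance $R(t)$, where
$$t_0:=\sqrt{\rho^2-r^2}\qquad\text{and}\qquad R(t):=\sqrt{r^2+(t-t_0)^2}.$$
The next lemma, proved in Section 2.2.1, finds a scale at which such guards are much cheaper than a cover.

**Lemma 2.2 (A good scale).** *There are $r,\rho$ with $0<r<\rho\le6r$ such that, with $r_*:=(1+7/d)r$,*
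$$f\big(t,R(t)\big)\le f(\rho,r_*)-\Omega(d/\mu)+O(1)\qquad\text{for all }t\ge t_0.$$

**Proof of Theorem 1.2.** Translate $K$ so that $o=0$ attains $f(\rho,r_*)$. Put $N_*=e^{f(\rho,r_*)}$ and $\eta=r/d$. For $0\le j\le d^2$, let $t_j=t_0+j\eta$, and take a smallest cover of $K\cap B(0,t_j)$ by balls of radius $R(t_j)$ centered in $K$. Let $X$ consist of all these centers, and let $n=|X|+1$. By Lemma 2.2,
$$n\le O(d^2)\,e^{-\Omega(d/\mu)}N_*.\tag{2}$$
In particular, $n\le2^{O(d)}$ by (1).

We claim that every empty ball meets $B(0,\rho)$ inside a ball of radius $r+6\eta$. Let $q\in K$ and $t=\|q\|$. If $t\le t_0$, the empty ball itself has radius at most $R(t_0)=r$. For $t>t_0$, we have
$$\operatorname{dist}(q,X)\le R(t)+\eta.$$
When $t\le T:=t_0+dr$, this holds because $R$ is $1$-Lipschitz. When $t>T$, the point $(T/t)q$ lies in $K$, so $\operatorname{dist}(q,X)\le R(T)+t-T\le t-t_0+\eta\le R(t)+\eta$.

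Now let $\lambda=t_0/t$. Then $R(t)^2=r^2+(1-\lambda)^2t^2$ and $\rho^2=r^2+\lambda^2t^2$. Any $z\in B(0,\rho)$ in the empty ball at $q$ therefore satisfies
$$\|z-\lambda q\|^2=\lambda\|z-q\|^2+(1-\lambda)\|z\|^2-\lambda(1-\lambda)t^2\le r^2+2\lambda R(t)\eta+\eta^2.$$
Since $\lambda R(t)\le\lambda r+(1-\lambda)t_0\le6r$, the right side is at most $(r+6\eta)^2$. This proves the claim.

It remains to choose the measure. Let $Z$ be a maximal $\eta$-separated subset of $K\cap B(0,\rho)$. Comparing volumes gives $|Z|\le(13d)^d$. Also $N(Z,r+6\eta)\ge N_*$, because $r+7\eta=r_*$.

For each non-empty $Z'\subseteq Z$, consider the largest fraction of $Z'$ lying in one ball of radius $r+6\eta$. Let $p$ be the minimum of these fractions, and let $\nu$ be uniform on a minimizing $Z'$. The greedy algorithm covers $Z$ with at most $(1+\ln|Z|)/p$ such balls, so $p=O(d\log d)/N_*$. By the claim, every empty ball has $\nu$-mass at most $p$. Lemma 2.1 gives $Q(K,n)=\Omega(N_*/(d\log d))$, and (2) completes the proof. $\square$

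#### 2.2.1 Proof of Lemma 2.2

Passing from $(\rho,r)$ to $(t,R(t))$ either decreases the ratio of the two radii or increases the scale. We will maximize $f$ minus a penalty that drops in both cases. The penalty we can afford depends on the range of scales over which the local entropy decays, so we bound that range first.

Scale $K$ so that $r_K=1$. Let $J=\lceil20\mu\rceil$ and $k=\lceil4\mu\rceil$, and put
$$r_-=2^{-J},\qquad r_+=22^k,\qquad E(\rho,r)=f(\rho,r)-\tfrac d{16}(\rho/r)^2.$$

**Claim 2.3.** *The function $E$ is bounded above, and:*

1. *some pair $(\rho,r)$ with $r\ge r_-$ has $E(\rho,r)\ge0.39d$;*
2. *every pair with $E(\rho,r)\ge d/4$ has $r<\rho\le5r$ and $r\le r_+/2$.*

*Proof.* By comparing volumes, and then refining a cover one scale at a time,
$$Jd\ln2\le\ln N(K,2^{-J})\le\ln N(K,1)+\sum_{j=1}^Jf(2^{1-j},2^{-j}).$$
Since $\ln N(K,1)<\mu d\le Jd/20$, some term of the sum is at least $0.64d$. This proves item 1.

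Let $u=\rho/r$. If $u\le1$, then $f=0$ and $E<0$. Otherwise (1) gives $E\le O(\log d)+d(\ln u-u^2/16)$. This is bounded above, and it is less than $d/4$ when $u\ge5$.

Suppose now that $E(\rho,r)\ge d/4$. A maximal separated subset of the set attaining $f(\rho,r)$ gives $S\subset K$ with $|S|\ge e^{d/4}$ and all pairwise distances in $(r,10r]$. Fix $o\in K$ and $\lambda=1/22$. By convexity, $K$ contains the points
$$\lambda^ko+(1-\lambda)\sum_{i=0}^{k-1}\lambda^is_i,\qquad s_0,\dots,s_{k-1}\in S.$$
Two sequences that first differ at index $i$ give points at distance at least $(1-\lambda)\lambda^ir-10\lambda^{i+1}r=\lambda^ir/2$. If $r>4\cdot22^{k-1}$, all these distances exceed $2$. Then $\ln N(K,1)\ge kd/4\ge\mu d$, a contradiction. Hence $r\le4\cdot22^{k-1}\le r_+/2$. $\square$

Let $\beta=d/(8\ln(r_+/r_-))$, so that $\beta=\Theta(d/\mu)$ and $\beta\le d$. Define the penalty
$$\Psi(\rho,r)=\tfrac d{16}(\rho/r)^2+\beta\max\{0,\ln(r_+/r)\}.$$
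By Claim 2.3, the supremum of $f-\Psi$ is finite and at least $0.39d-d/8=0.265d$. Choose $(\rho,r_*)$ at which $f-\Psi$ is within $1$ of its supremum. Then $E(\rho,r_*)\ge d/4$, so item 2 applies to this pair. With $r=r_*/(1+7/d)$, we obtain
$$r<\rho\le6r,\qquad r\le r_+/2,\qquad\Psi(\rho,r)\le\Psi(\rho,r_*)+O(1).$$

Fix $t\ge t_0$, and write $a=t_0/r\le6$ and $b=(t-t_0)/r$. Then $(\rho/r)^2=1+a^2$, $t=(a+b)r$ and $R(t)=r\sqrt{1+b^2}$. The identity $(1+a^2)(1+b^2)-(a+b)^2=(1-ab)^2$ yields
$$\Psi(\rho,r)-\Psi(t,R(t))\ \ge\ \frac d{16}\cdot\frac{(1-ab)^2}{1+b^2}+\beta\min\Big\{\tfrac12\ln(1+b^2),\ \ln2\Big\}.$$
If $b\le1/12$, the first term is at least $d/65$. Otherwise the second is at least $\beta/300$. In both cases, the choice of $(\rho,r_*)$ gives
$$f(t,R(t))\le f(\rho,r_*)-\Psi(\rho,r_*)+1+\Psi(t,R(t))\le f(\rho,r_*)-\beta/300+O(1).\qquad\square$$

## 3 Lower Bounds in the Ball and in Cones

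In this section we prove the lower bounds of Theorems 1.4 and 1.5 using explicit guards. From now on, $\varepsilon:=1/(100d)$, and $\sigma$ is the uniform probability measure on $\mathbb S^{d-1}$. Let $\operatorname{cap}_k(t)$ be the probability that a uniform unit vector in $\mathbb R^k$ has first coordinate at least $t$. The following standard estimates are proved in Appendix A.

**Lemma 3.1 (Spherical estimates).** *Let $k\ge2$.*

1. *For $0\le t\le1$, $\operatorname{cap}_k(t)\le(1-t^2)^{(k-1)/2}$.*
2. *For $0\le t\le1/2$, $\operatorname{cap}_k(t)=\Omega\big((1-t^2)^{k/2}/(1+t\sqrt k)\big)$.*
3. *Suppose a square of side $\varepsilon$ in $\mathbb R^2$ lies within distance $3\varepsilon$ of a point of norm $t\le1/2$. Then the first two coordinates of $\theta\sim\sigma$ fall in the square with probability $\Omega\big((1-t^2)^{d/2}/d\big)$.*

### 3.1 Lower Bound in the Ball

We place the guards on an inner sphere. Let
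$$s=\min\Big\{1,\ \big(C_0d^{5/2}/(n-1)\big)^{1/d}\Big\}\qquad\text{and}\qquad a=\sqrt{1-s^2}.$$
If $s=1$, let $X=\{0\}$. Otherwise, use (1) to cover $B^d$ by at most $n-1$ balls $B(y,s)$, and let $X$ consist of the points $ay/\|y\|$ with $y\ne0$. A unit vector $w\in B(y,s)$ satisfies $\langle w,y\rangle\ge(a^2+\|y\|^2)/2\ge a\|y\|$. So in both cases, a query $q=tw$ with $\|w\|=1$ and $0\le t\le1$ has
$$\operatorname{dist}(q,X)^2\le t^2+a^2-2ta^2.$$

Let $\nu=\sigma$. If a unit vector $z$ lies in the empty ball at $q$, then $2t(\langle w,z\rangle-a^2)\ge s^2$. Since $t\le1$, this forces $\langle w,z\rangle\ge1-s^2/2$. Lemmas 2.1 and 3.1 give
$$Q(B^d,n)\ge\tfrac1{20}\big(s^2(1-s^2/4)\big)^{-(d-1)/2}.$$
We have $s\ge n^{-1/d}$ and $s^{-d}=\Omega(n/d^{5/2})$, so this is $\Omega(n^{-1/d}d^{-5/2})\cdot\Phi(B^d,n)$. That is the desired bound when $n\le d^{d/2}$. For larger $n$ we have $\Phi(B^d,n)=O(n)$, and $Q(B^d,n)\ge n$ suffices. $\square$

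### 3.2 Lower Bound in the Cone

The two terms of $\Phi(C_d,n)$ come from the base and the axis. We call the first coordinate of a point its *height*.

**The base.** Place the construction of Section 3.1, which also works in dimension two, in $\{1\}\times B^{d-1}$. The order of the distances from a query $(t,v)$ to points of the base depends only on $v\in B^{d-1}$. Hence $Q(C_d,n)=\Omega(d^{-3})\cdot\Phi(B^{d-1},n)$. With $y=n^{-2/d}$, we have
$$n^{-2/(d-1)}\ge y-\frac{y\ln(1/y)}{d-1}\ge y-\frac1{d-1},$$
and therefore $\Phi(B^{d-1},n)=\Omega(\Phi(B^d,n))$.

**The axis.** Take the guards $(h_i,0)$ with $h_i=(1+1/d)^{-i}$ for $0\le i\le n-2$. Let $z=(h,hu)$, where $h$ is uniform among the $h_i$ and $u\in\mathbb S^{d-2}$ is uniform and independent.

Suppose $z$ lies in the empty ball at $q=(t,v)$. Comparing with the guard $(h,0)$ gives $\langle v,u\rangle\ge h/2$. Thus $t\ge h/2$, and
$$\xi:=\langle v,u\rangle/\|v\|\ \ge\ \langle v,u\rangle/t.$$
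If $t\le h$, then $\xi\ge1/2$. If $t>h$, some guard has height within $t/d$ of $t$, so $(t-h)^2+\|v-hu\|^2\le\|v\|^2+t^2/d^2$. Rearranging,
$$\xi\ \ge\ (1-d^{-2})\frac t{2h}+\frac ht-1\ \ge\ \sqrt{2(1-d^{-2})}-1=\tau-O(d^{-2}).$$
Since $\xi\le1$, the first inequality also gives $t\le5h$.

For a fixed query, then, only $O(d)$ heights $h$ are possible, and $u$ must lie in a fixed cap with threshold $\tau-O(d^{-2})$. Every empty ball has mass $O(d/n)(1-\tau^2)^{d/2}$, and Lemma 2.1 gives $Q(C_d,n)=\Omega(n/d)\,(1-\tau^2)^{-d/2}$. This completes the lower bounds in Theorem 1.4. $\square$

### 3.3 A Cone over a Kissing Configuration

**Proof of Theorem 1.5.** Start with $\kappa$ unit vectors whose pairwise inner products are at most $1/2$. We first create slack by a classical projection argument (cf. [KL78]). Let $\alpha=1/(4\sqrt d)$. By averaging, there is a unit vector $e$ whose inner product with $\Omega(\kappa)$ of them lies in $[\alpha,1.1\alpha]$. Project these vectors onto $e^\perp$ and normalize. This gives $U\subset\mathbb S^{d-2}$ of size $\Omega(\kappa)$, with pairwise inner products at most
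$$\frac{1/2-\alpha^2}{1-1.21\alpha^2}\le\frac12-2\varepsilon.$$

Let $L=\operatorname{conv}(U\cup\frac14B^{d-1})$ and $K=\{(t,\varepsilon tv):0\le t\le1,\ v\in L\}$. Take the guards $(h_i,0)$ with $h_i=(1+\varepsilon)^{-i}$ for $0\le i\le n-2$. Let $z=(h,\varepsilon hu)$, with $h$ uniform among the $h_i$ and $u$ independent and uniform in $U$.

Suppose $z$ lies in the empty ball at $q=(t,\varepsilon tv)$. Comparing with $(h,0)$ gives $t\langle v,u\rangle\ge h/2$. If $t>h$, we also have $t-h\le\operatorname{dist}(q,X)\le2\varepsilon t$. So in all cases,
$$(1-2\varepsilon)t\le h\le2t\qquad\text{and}\qquad\langle v,u\rangle\ge\tfrac12-\varepsilon.$$
The first condition allows $O(d)$ heights. For the second, fix a representation of $v$ as a convex combination of points of $U\cup\frac14B^{d-1}$, and let $\lambda_u$ be the weight of $u$. Then $\langle v,u\rangle\le\lambda_u+\frac12-2\varepsilon$, so $\lambda_u\ge\varepsilon$. This allows $O(d)$ choices of $u$. Every empty ball thus has mass $O(d^2/(n\kappa))$, and Lemma 2.1 applies. $\square$

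## 4 Matching Upper Bounds

In this section we prove the upper bounds of Theorems 1.3 and 1.4. All of them use the algorithm of Section 4.1, with different parameters.

### 4.1 The Ray-Shooting Algorithm

The algorithm takes a finite non-empty set $A\subset K$ of *decoys*, which it treats as though they were discovered points. It also takes a non-decreasing weight $\phi:[0,\infty)\to[1,\infty)$, which lets it favor long rays. For a finite set $X\subset K$, a point $x\in X$ and a unit vector $\theta$, define
$$V_X(x)=\{q\in K:\|q-x\|=\operatorname{dist}(q,X)\},\qquad\ell_x(\theta)=\max\{r\ge0:x+r\theta\in K\}.$$
Let $W=\sup_{x\in K}\int\phi(\ell_x(\theta))\,d\sigma(\theta)$.

> **Algorithm 1: Ray shooting with decoys**
>
> **Input:** decoys $A$, a weight $\phi$ and an integer $M$.
>
> 1. Query every point of $A$, and set $X\gets A$.
> 2. While some $x\in X$ is unprocessed, process it as follows. Draw $M$ independent directions with density proportional to $\phi(\ell_x(\theta))$ with respect to $\sigma$. For each direction $\theta$:
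>    - Query the last point of the ray $\{x+r\theta:r\ge0\}$ that lies in $V_X(x)$.
>    - If the answer is not in $X$, add it to $X$ and repeat with the same ray.
> 3. Return the set of all oracle answers.

Call the points of $P=H\cup A$ *sites*. Let $F_{xy}$ be the set of interior points of $K$ whose nearest sites are exactly $x$ and $y$. Write $\gamma_d=\operatorname{vol}(B^d)$. Seen from $x$, an area element $dq$ of the bisector of $x$ and $y$ occupies a set of directions of measure
$$\frac{\|x-y\|}{2d\gamma_d}\cdot\frac{dq}{\|q-x\|^d}.$$
By reflection, it occupies the same measure when seen from $y$. We can therefore define symmetric weights
$$w(x,y):=\frac{\|x-y\|}{2d\gamma_d}\int_{F_{xy}}\frac{\phi(\|q-x\|)}{\|q-x\|^d}\,dq.\tag{3}$$
Since $\phi$ is non-decreasing, each random ray from $x$ meets $F_{xy}$ with probability at least $w(x,y)/W$. For $S\subset P$, let $w(S)=\sum_{x\in S,\,y\in P\setminus S}w(x,y)$.

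**Lemma 4.1 (Heavy cuts suffice).** *Let $0<\omega\le1$, and suppose that $w(S)\ge\omega$ whenever $A\subseteq S\subsetneq P$. With $M=\lceil8(W/\omega)\ln(n+1)\rceil$, Algorithm 1 recovers $H$ with probability at least $9/10$. It uses $O\big((n+|A|)(W/\omega)\log n\big)$ queries.*

*Proof.* Each query in Step 2 either finds a new hidden point or finishes a ray. So there are at most $|A|+n+(n+|A|)M$ queries.

Suppose a ray from $x$ meets $F_{xy}$, and let $q$ be the final query on that ray. Its answer lies in $X$, so no site is closer to $q$ than $x$ is. As $V_P(x)\subseteq V_X(x)$, the point $q$ is the last point of the ray in $V_P(x)$, and hence $q\in F_{xy}$. The ray leaves $V_X(x)$ at this interior point of $K$, so another point of $X$ is equally close to $q$. That point must be $y$. Thus $y\in X$ once the ray is finished.

Now draw the directions for all sites in advance. If the algorithm ends with $X=P$, its output is $H$. Otherwise it ends with a set $A\subseteq S\subsetneq P$ such that no ray from any $x\in S$ meets an $F_{xy}$ with $y\notin S$. For a fixed $S$, this has probability at most $\exp(-Mw(S)/W)$.

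Contract $A$ to one vertex, leaving a weighted graph on at most $n+1$ vertices. In a connected weighted graph on $N$ vertices, for every integer $j\ge1$, at most $N^{2j}$ cuts have weight at most $j$ times the minimum [KS96]. Group the sets $S$ by the integer $j$ with $j\omega\le w(S)<(j+1)\omega$. The failure probability is then at most
$$\sum_{j\ge1}(n+1)^{2j+2}(n+1)^{-8j}<\tfrac1{10}.\qquad\square$$

### 4.2 Upper Bounds in the Ball and the Cone

Here we take $\phi=1$, so $W=1$. Call a direction $\theta$ *blocked at $z$* if there is an $r>0$ with
$$z+r\theta\in K\qquad\text{and}\qquad\operatorname{dist}(z+r\theta,A)<r.$$

**Lemma 4.2 (Decoys make cuts heavy).** *Let $A\subseteq S\subsetneq P$ and $z\in P\setminus S$. Then $w(S)$ is at least the measure of the directions blocked at $z$.*

*Proof.* Define the sets $F'_{xz}$ in the same way as $F_{xz}$, but using only the sites $S\cup\{z\}$. A blocked ray leaves the cell of $z$ in this smaller diagram before it leaves $K$. Rays that run along $\partial K$, or that meet a point equidistant from three sites, form a null set. So almost every blocked ray meets some $F'_{xz}$. By reflection,
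$$\sigma(\text{blocked directions})\le\sum_{x\in S}\sigma(\text{rays from }z\text{ meeting }F'_{xz})=\sum_{x\in S}\sigma(\text{rays from }x\text{ meeting }F'_{xz}).$$
Consider a ray from $x$ that meets $F'_{xz}$ at $q$. Along $[x,q]$, the unique nearest point of $S$ is $x$, and the ray leaves $V_P(x)$ no later than $q$. So almost every such ray meets an $F_{xy}$ with $y\notin S$. The last sum is therefore at most $w(S)$. $\square$

**The ball.** Let $s=n^{-1/d}$. Let $A$ be the centers of a cover of $B^d$ by balls of radius $(1-1/d)s$. By (1), we can take $|A|=O(d^{5/2}n)$.

Write $z=bu$ with $\|u\|=1$ and $0\le b\le1$. If $\langle\theta,u\rangle\le-s/2$, then $\|z+s\theta\|^2\le b^2-bs^2+s^2\le1$, by convexity in $b$. This holds for any $0\le s\le1$, so
$$\sigma\{\theta:z+s\theta\in B^d\}\ge\operatorname{cap}_d(s/2)\qquad\text{for all }z\in B^d.\tag{4}$$
All of these directions are blocked, with $r=s$. Lemmas 3.1, 4.1 and 4.2 now give $Q(B^d,n)=O(d^3\log n)\cdot\Phi(B^d,n)$.

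**The cone.** The cone has infinitely many scales, so we first locate the occupied ones.

**Claim 4.3.** *With $O(n)$ queries, one can find $O(n)$ numbers $t_i\in(0,1]$ such that every non-zero height of a hidden point lies in some interval $(t_i/2,t_i]$.*

*Proof.* Start with $t_1=1$. At step $i$, query $(t_i,0)$ and let $g$ be the height of the answer. Stop if $g>2t_i$ or $g=0$. Otherwise continue with $t_{i+1}=\min\{t_i/2,2g\}$.

A hidden point of height $h$ has squared distance at most $t_i^2-2h(t_i-h)$ from the query. The answer has squared distance at least $(t_i-g)^2\ge t_i^2-2t_ig$. If $g>2t_i$, it follows that no hidden point has height $h\le t_i$. In any case, $h\le t_i/2$ implies $h\le2g$. So no non-zero height is skipped.

After a point of height $g$ is first returned, all later $t_i$ are at most $2g$. It can be returned without stopping only while $t_i\ge g/2$, and hence at most three more times. There are thus at most $4n+1$ steps. $\square$

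Again let $s=n^{-1/d}$. We use $O(d^{7/2}n)$ decoys of two kinds.

- For each $t_i$, take the points of the axis whose heights are multiples of $\varepsilon t_i$ in $[0,\min\{1,2t_i\}]$. These include the apex.
- For each multiple $g$ of $\varepsilon$ in $[1/2,1]$, take the centers of a cover of $C_d\cap B((g,0),g)$ by $O(d^{5/2}n)$ balls of radius $(1-3\varepsilon)sg$.

Let $z=(h,bhu)\in H\setminus A$, where $h>0$, $\|u\|=1$ and $0\le b\le1$. For a direction $\theta$, let $\theta_0$ and $\theta_1$ be its components along $(1,0)$ and $(0,u)$. We exhibit a square of blocked directions.

*Case $h\le1/2$.* Suppose that
$$\theta_0-\tau/\sqrt2\in[0,\varepsilon]\qquad\text{and}\qquad\theta_1+\tau/\sqrt2\in[-2\varepsilon,-\varepsilon].$$
The point $q=(t,v)=z+\sqrt2h\theta$ has $\sqrt2h\le t\le2h\le1$, and
$$\|v\|^2/h^2=b^2+2\sqrt2\,b\theta_1+2(1-\theta_0^2)\le2-2\varepsilon.$$
By convexity it suffices to check this at $b=0$ and $b=1$, where we use $\tau^2+2\tau=1$. Hence $q\in C_d$. By Claim 4.3, some decoy on the axis has height within $2\varepsilon h$ of $t$. So $\operatorname{dist}(q,A)^2\le(2-2\varepsilon+4\varepsilon^2)h^2<2h^2$, and $\theta$ is blocked.

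*Case $h>1/2$.* Suppose that
$$\theta_0\in[-\varepsilon,0]\qquad\text{and}\qquad\theta_1+s/2\in[-2\varepsilon,-\varepsilon].$$
The point $q=(t,v)=z+sh\theta$ has $(1-s\varepsilon)h\le t\le h$. Since $s\le2^{-1/d}\le1-\varepsilon$,
$$\|v\|^2\le\|q-(h,0)\|^2=h^2(b^2+2bs\theta_1+s^2)\le h^2\max\{s^2,1-2s\varepsilon\}\le h^2(1-s\varepsilon)^2.$$
Hence $q\in C_d\cap B((g,0),g)$, where $g$ is the least multiple of $\varepsilon$ with $g\ge h$. So $\operatorname{dist}(q,A)\le(1-3\varepsilon)sg<sh$, and $\theta$ is blocked.

By Lemma 3.1, the blocked directions have measure $\Omega((1-\tau^2)^{d/2}/d)$ in the first case and $\Omega((1-s^2/4)^{d/2}/d)$ in the second. Lemmas 4.1 and 4.2 give $Q(C_d,n)=O(d^{9/2}\log n)\cdot\Phi(C_d,n)$. This completes the proof of Theorem 1.4. $\square$

### 4.3 Upper Bound in a Product of Balls

Here we use a single arbitrary decoy and a non-constant weight. This works well whenever balls of equal radius cut out comparable volumes of $K$. Define
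$$\mathcal V(r)=\max_{x\in K}\operatorname{vol}(K\cap B(x,r)),\qquad\Delta(K)=\sup_{x\in K,\ r>0}\frac{\mathcal V(r)}{\operatorname{vol}(K\cap B(x,r))}.$$

**Lemma 4.4 (Bodies of nearly uniform volume growth).** *Every convex body $K$ of diameter $D$ satisfies*
$$Q(K,n)=O\big(\Delta(K)\,d^3\log(D/r_K)\cdot n\log n\big).$$

*Proof.* Take $\phi(r)=\gamma_dr^d/\mathcal V(r)$ and $\phi(0)=1$. This function is continuous, and it is non-decreasing because $K$ is convex. The directions with $\ell_x(\theta)\ge r$ sweep out a sector of $K\cap B(x,r)$, so their measure is at most $1/\phi(r)$. Hence $\sigma\{\phi(\ell_x)\ge u\}\le1/u$ for $u\ge1$. Integrating over $u$ gives
$$W\le1+\ln\phi(D)=1+d\ln(D/r_K).$$

Now fix a non-empty $S\subsetneq P$. Let $x\in S$ and $z\in P\setminus S$ be a closest pair across the cut, at distance $\delta$. Let $U$ be the union of the cells of the sites outside $S$. For $o\in\{x,z\}$, let $\pi_o(r)$ be the fraction of the volume of $K\cap B(o,r)$ that lies in $U$. Then $\pi_z(\delta/2)=1$ and $\pi_x(\delta/2)=0$.

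At $r=10d\delta$, shrinking either of the sets $K\cap B(o,r)$ toward its center $o$ by the factor $1-1/(10d)$ puts it inside the other. Their intersection thus has at least $9/10$ of the volume of each, and $|\pi_x(r)-\pi_z(r)|\le1/10$. By continuity, there are $o\in\{x,z\}$ and $r\le10d\delta$ with $\pi_o(r)\in[1/4,3/4]$.

A surface that splits a convex body into two parts has area at least the smaller volume divided by the diameter of the body [LS90]. So the sets $F_{yy'}\cap B(o,r)$ with $y\in S$ and $y'\notin S$ have total area at least $\operatorname{vol}(K\cap B(o,r))/(8r)$. For each such pair, $\|y-y'\|\ge\delta$. For $q$ in such a set, $\|q-y\|\le\|q-o\|\le r$, so the integrand in (3) is at least $\gamma_d/\mathcal V(r)$. Therefore
$$w(S)\ge\frac{\delta}{2d}\cdot\frac{\operatorname{vol}(K\cap B(o,r))}{8r\,\mathcal V(r)}\ge\frac1{160\,d^2\Delta(K)},$$
and Lemma 4.1 applies. $\square$

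**Proof of Theorem 1.3.** We show that $\Delta(K)\le e^{O(k+m)}$. Fix $x=(x_1,\dots,x_m)\in K$ and $r>0$, and put $a_j=2^{-j}$. The sequence $a_j\sqrt j$ decreases. Let $J$ be the number of $j\le m$ with $a_j\sqrt j\ge2r$. Call the first $J$ factors *wide* and the others *narrow*, and let $K'$ be the product of the narrow factors. With empty products having volume $1$, we have
$$\mathcal V(r)\le\gamma_{Jk}\,r^{Jk}\operatorname{vol}(K').\tag{5}$$

*Narrow factors.* The $i$th narrow factor has diameter less than $2^{3-i}r/\sqrt{J+1}$. Shrink those with $i\le4$ toward the corresponding components of $x$ by the factor $1/8$. The resulting product has volume at least $8^{-4k}\operatorname{vol}(K')$. It lies within distance $r/\sqrt{J+1}$ of the narrow part of $x$, because $\sum_{i\le4}4^{-i}+\sum_{i\ge5}4^{3-i}<1$.

*Wide factors.* If $J\ge1$, let $y=(y_1,\dots,y_J)$ be uniform in the centered ball of radius $r\sqrt{J/(J+1)}$ in $\mathbb R^{Jk}$. This ball has volume at least $e^{-k/2}\gamma_{Jk}r^{Jk}$. Put $s_j=\|y_j\|/a_j$. Since $\mathbb E\|y_j\|^2\le r^2/J\le a_J^2/4$, we have $\mathbb E\sum_js_j^2\le1/3$. So $\sum_js_j^2\le1$ with probability at least $2/3$.

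Condition on such values $s_j$. The directions of the $y_j$ are independent and uniform. By (4) in dimension $k$ and Lemma 3.1, we have $x_j+y_j\in a_jB^k$ for all $j\le J$ with probability at least
$$\prod_{j\le J}\operatorname{cap}_k(s_j/2)\ge\prod_{j\le J}e^{-O(1+ks_j^2)}\ge e^{-O(m+k)}.$$

The squared displacements from $x$ in the wide and narrow parts sum to at most $r^2$. Hence $\operatorname{vol}(K\cap B(x,r))$ is at least $e^{-O(k+m)}$ times the right side of (5), as claimed.

Finally, $2^{-m}B^d\subseteq K\subseteq B^d$, so both $\mu(K)$ and $\log(D/r_K)$ are $O(m)$. Since $m\le k$ and $d\le k^2$, Lemma 4.4 gives $Q(K,n)\le e^{O(k)}n\log n$. Comparing this with Theorem 1.2 gives $d/\mu(K)=O(k)$, that is, $\mu(K)=\Omega(m)$. $\square$

## References

[BRS26] H. Black, S. Roy and D. Soriano. Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902, 2026.

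[BS26] H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

[HKMR16] S. Har-Peled, N. Kumar, D. M. Mount and B. Raichel. Space exploration via proximity search. *Discrete & Computational Geometry* 56, 2016.

[Kar99] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research* 24, 1999.

[KL78] G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission* 14, 1978.

[KS96] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM* 43, 1996.

[LS90] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

[M+18] S. A. Mitchell et al. Spoke-darts for high-dimensional blue-noise sampling. *ACM Transactions on Graphics* 37, 2018.

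[MP00] V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics* 152, 2000.

[PW24] M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. *ICML*, 2024.

[Rog63] C. A. Rogers. Covering a sphere with spheres. *Mathematika* 10, 1963.

[Sch84] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory* 40, 1984.

## A Estimates on the Sphere

**Proof of Lemma 3.1.** For item 1, the cap is part of the boundary of the convex set $B^k\cap\{x_1\ge t\}$. This set lies in $B(te_1,\sqrt{1-t^2})$, and the surface area of convex sets is monotone under inclusion.

For item 2, the first coordinate has density $\Theta(\sqrt k)(1-y^2)^{(k-3)/2}$. Consider the interval that starts at $t$ and has length $1/\big(4\sqrt k(1+t\sqrt k)\big)$. On it, $y\le3/4$ and $y^2-t^2=O(1/k)$, so the density is $\Omega(\sqrt k)(1-t^2)^{k/2}$. Integrating over the interval gives the bound.

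For item 3, the first two coordinates have joint density $\frac{d-2}{2\pi}(1-\|y\|^2)^{(d-4)/2}$. On the square, $\|y\|^2=t^2+O(1/d)$ and $\|y\|\le3/4$, so the density is $\Omega(d)(1-t^2)^{d/2}$. Multiplying by the area $\varepsilon^2=\Omega(d^{-2})$ gives the bound. $\square$
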